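# A scale-dependent nonconvexity index and applications to second-order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach to the range of the second-order composed radial derivative of a set-valued problem an index $\kappa_\delta$, which measures nonconvexity at scale $\delta$ and equals $1$ for generalized cone-convex data. Suppose that the image spaces are Hilbert spaces and that the ordering cone has a compact base. With no convexity assumption, we prove that every regular Benson proper efficient solution satisfies an exact Kuhn–Tucker rule with a normalized set of multipliers of controlled size. For all small $\eta$ simultaneously, this set lies within $\eta$ of the convex hull of $\kappa_{c\eta^3}$ multipliers, whenever that number is finite. The constant $c$ is absolute. With another exponent and constant, the result holds in superreflexive spaces. We also prove a converse, and a worst-case lower bound in terms of the same index. Regularity is shown to be necessary. These results correct and extend a multiplier rule of Zhang and Wang.

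**Mathematics Subject Classification.** 90C26, 90C29, 90C46.

**Keywords.** Set-valued optimization, second-order radial epiderivatives, Benson proper efficiency, nonconvexity index, multiplier sets.

## 1. Introduction

A multiplier rule certifies optimality by means of linear functionals. For a convex problem one functional is enough. For a nonconvex problem a global certificate usually needs a family of them, and it is natural to ask how large this family has to be.

Radial derivatives suit this question because they retain global information. Anh and Khanh [1] and Tang and Yu [14] used them to obtain higher-order optimality conditions. Zhang and Wang [17] introduced the second-order weakly composed radial epiderivative. Their main result [17, Thm. 4.2] is a rule with one multiplier for Benson proper efficient solutions. It assumes generalized cone-convexity, a weak domination property and a compact base. Rules with one multiplier are also known when only the closed conical hull of the image is convex; see Yang *et al.* [16] and Sach [13].

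For nonconvex problems, Kasimbeyli [10] and García-Castaño *et al.* [9] used sublinear scalarizations, and García-Castaño and Melguizo-Padial [8] used convex processes as multipliers. These results do not relate the size of the certificate to the amount of nonconvexity. For instance, a scalarization $\phi+\alpha\|\cdot\|$ amounts to a whole ball of linear multipliers. Finite certificates are known in finite-dimensional scalar optimization. Baes *et al.* [3] obtained them for mixed-integer convex programs, and Basu *et al.* [4] bounded their size by a Helly number; see also Averkov [2]. Finite families cannot serve in general, since a continuous nonconvex term can force infinitely many multipliers (Example 4.2).

Our purpose is to remove the convexity hypothesis from [17, Thm. 4.2] while keeping the rule exact and controlling the multiplier set at every scale. The bound is the nonconvexity index itself, with no multiplicative loss. In Hilbert spaces, the scale at which the index is evaluated depends neither on the dimension nor on the number of multipliers. We also show that [17, Thm. 4.2] needs a regularity condition which is missing from its statement.

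Section 2 fixes the notation and describes the range of the second-order derivative. Section 3 introduces the index and proves its main properties. Section 4 contains the necessary conditions, the sufficient conditions and the lower bound.

## 2. Preliminaries and notations

Let $X,Y,Z$ be real normed spaces, and let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with $C\neq\{0\}$. Their interiors may be empty. Put $W=Y\times Z$ and $P=C\times D$. We fix a norm on $W$ that gives the product topology, and write $\|y\|$ for $\|(y,0)\|$. The closed unit balls of $W$ and $W^*$ are $\mathbb B$ and $\mathbb B^*$. The dual cone of $C$ is $C^+$, and $C^{+i}$ is the set of functionals that are positive on $C\setminus\{0\}$. A base of $C$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. Bounded bases are scaled so that $\|b\|\le1$ on $B$.

Let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values on $E\subset X$. We study
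$$
\text{(SP)}\qquad \operatorname{Min}_C F(x)\quad\text{subject to}\quad x\in U:=\{x\in E: G(x)\cap(-D)\ne\emptyset\}.
$$

**Definition 2.1.** (See [5, 17]) A pair $(x_0,y_0)$ with $x_0\in U$ and $y_0\in F(x_0)$ is a *Benson proper efficient solution* of (SP) if
$$\operatorname{clcone}(F(U)+C-y_0)\cap(-C)=\{0\}.$$

Write $(F,G)(x)=F(x)\times G(x)$ and $\operatorname{epi}(F,G)=\{(x,s):x\in E,\ s\in(F,G)(x)+P\}$. The closed radial cone of a set $S$ at $p\in S$ is $R(S,p)=\operatorname{clcone}(S-p)$. Throughout, we fix
$$x_0\in U,\qquad y_0\in F(x_0),\qquad z_0\in(G(x_0)+D)\cap(-D).$$
This allows $z_0=0$ as well as all the choices made in [17]. Put $s_0=(y_0,z_0)$ and $p=(x_0,s_0)$. We also fix a direction $d=(u,v,w)\in R(\operatorname{epi}(F,G),p)$ with $(v,w)\in-P$.

**Definition 2.2.** The *second-order composed radial derivative* of $(F,G)$ at $p$ in the direction $d$ is
$$Q(x)=\{s\in W:(x,s)\in R(R(\operatorname{epi}(F,G),p),d)\}.$$
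Its range is $\Theta=\bigcup_{x\in X}Q(x)$. If $\operatorname{int}P\neq\emptyset$, the epiderivative of [17] is the set of weakly minimal points
$$D''_{wcr}(F,G)(p,d)(x)=\{s\in Q(x):Q(x)\cap(s-\operatorname{int}P)=\emptyset\}.$$
Its range is denoted by $\Theta_w$.

The *image cone* of (SP) is
$$K=\operatorname{clcone}\big((F,G)(E)+P-s_0\big).$$
It satisfies $K+P\subset K$. Generalized $P$-convexity at $p$, as assumed in [17], means that $\operatorname{cone}(\operatorname{epi}(F,G)-p)$ is convex. It implies that $K$ is convex.

**Lemma 2.1.** *We have $\operatorname{cl}\Theta=K$. If $\operatorname{int}P\ne\emptyset$ and $Q(0)\neq W$, then $0\in\Theta_w$ and*
$$Q(x)\subset D''_{wcr}(F,G)(p,d)(x)+(\operatorname{int}P\cup\{0\})\qquad\text{for all }x\in X.$$

*Proof.* Let $R_1=R(\operatorname{epi}(F,G),p)$ and $R_2=R(R_1,d)$, and let $\pi$ be the projection onto $W$. Clearly $\operatorname{cl}\pi R_1=K$. For $a\in R_1$ we have $t^{-1}(ta-d)\to a$ as $t\to\infty$, so $R_1\subset R_2$. Also $\pi(R_1-d)\subset K+P\subset K$, so $\pi R_2\subset K$. This proves the first assertion.

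Both $R_1$ and $R_2$ are stable under addition of $\{0\}\times P$. Hence, if the cone $Q(0)$ met $-\operatorname{int}P$, it would equal $W$. Thus $0$ is weakly minimal in $Q(0)$.

Take $e\in\operatorname{int}P$ and $s\in Q(x)$. If $s-te\in Q(x)$ for arbitrarily large $t$, then dividing by $t$ gives $-e\in Q(0)$, which is impossible. So there is a largest $t\geq0$ with $s-te\in Q(x)$. Since $Q(x)+P\subset Q(x)$, this point is weakly minimal. □

In particular, the rules below do not depend on the choice of $d$.

**Definition 2.3.** A *multiplier set* is a nonempty, bounded, weak* compact, convex subset $\Lambda$ of $W^*$. It *covers* $S\subset W$ if $\max_{\ell\in\Lambda}\ell(a)\ge0$ for every $a\in S$.

The maximum is continuous in $a$. Therefore $\Lambda$ covers $\Theta$ if and only if it covers $K$.

**Lemma 2.2.** *Let $K\subset W$ be any cone.*

(i) *If a nonempty convex set $A$ has distance at least $\tau>0$ from $K$, then $\{\ell\in\mathbb B^*:\ell\le-\tau\text{ on }A\}$ is a multiplier set covering $K$.*

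(ii) *If a multiplier set $\Lambda$ covers $K$ and $K_0\subset K$ is a convex cone, then $\Lambda\cap K_0^+\neq\emptyset$. In particular, if $K+P\subset K$, then $\Lambda\cap P^+$ covers $K$.*

*Proof.* (i) Let $a\in K$. By separation, some $\ell$ of norm one satisfies $\inf_{t\geq0}\ell(ta)-\sup_A\ell\ge\tau$. Then $\ell(a)\geq0$ and $\ell\le-\tau$ on $A$.

(ii) Otherwise, weak* separation gives $a\in K_0^{++}=\operatorname{cl}K_0$ with $\max_{\ell\in\Lambda}\ell(a)<0$, a contradiction. For the last assertion take $K_0=\mathbb R_+a+P$ with $a\in K$. □

We use the following smoothness condition on the norm of $W$.

**(S)** There are $q\ge2$ and $\mu>0$ such that, for all $\ell,\ell'\in W^*$,
$$\Big\|\frac{\ell+\ell'}2\Big\|^q\le\frac{\|\ell\|^q+\|\ell'\|^q}2-\mu\|\ell-\ell'\|^q .$$

Hilbert norms satisfy (S) with $q=2$ and $\mu=1/4$. By Pisier's renorming theorem [12], applied to the dual, every superreflexive Banach space has an equivalent norm satisfying (S). This includes finite products of finite-dimensional spaces and $L^r$ spaces with $1<r<\infty$.

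## 3. The nonconvexity index

In this section we define the index, show that it governs the reduction of multiplier sets, and estimate it for a class of nonconvex problems.

**Definition 3.1.** Let $K\subset W$ be a closed cone and $\delta>0$. A family $a_1,\dots,a_N\in K\cap\mathbb B$ is *$\delta$-hollow* if the set
$$\Delta=\operatorname{conv}\Big\{\frac{a_i+a_j}2: i<j\Big\}$$
has distance at least $\delta$ from $K$. A family with one member is always $\delta$-hollow. The *nonconvexity index* $\kappa_\delta(K)\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of the $\delta$-hollow families.

**Remark 3.1.** The index is nonincreasing in $\delta$, and subfamilies of hollow families are hollow. The index equals $1$ for all $\delta$ exactly when $K$ is convex. Members of a $\delta$-hollow family are $2\delta$-separated, so $\kappa_\delta(K)$ is finite when $\dim W<\infty$. The idea of measuring nonconvexity by counting mutually invisible points goes back to Valentine [15]. Here one convex obstacle, at a prescribed distance from $K$, must contain all the midpoints.

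Let $\nu_\eta(K)$ be the least $m\geq 1$ such that every multiplier set $\Lambda\subset\mathbb B^*$ covering $K$ contains $\ell_1,\dots,\ell_m$ with
$$\max_{i\le m}\ell_i(a)\ge-\eta\|a\|\qquad\text{for all }a\in K.\tag{3.1}$$
Put $\nu_\eta(K)=\infty$ if there is no such $m$.

**Theorem 3.1.** *Assume* (S). *For every closed cone $K\subset W$ and every $\eta\in(0,1]$,*
$$\kappa_{2\eta}(K)\le\nu_\eta(K)\le\kappa_{\mu(\eta/4)^{q+1}}(K).$$

*Proof.* Let $a_1,\dots,a_N$ be $2\eta$-hollow, with $N\ge2$. By Lemma 2.2(i), the set $\{\ell\in\mathbb B^*:\ell\le-2\eta\text{ on }\Delta\}$ covers $K$. None of its elements satisfies $\ell(a_i)\ge-\eta$ for two different indices $i$. Hence (3.1) requires at least $N$ of them. This proves the first inequality.

For the second, put $\delta=\mu(\eta/4)^{q+1}$ and assume that $m=\kappa_\delta(K)$ is finite. Let $\Lambda_0\subset\mathbb B^*$ be a multiplier set covering $K$. Put
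$$r=\eta/2,\qquad S=K\cap\mathbb B,\qquad f_a(\ell)=\ell(a)-r\|\ell\|^q .$$
Each $f_a$ is concave and weak* upper semicontinuous.

*Step 1: a minimal set.* Call a multiplier set $\Lambda\subset\Lambda_0$ admissible if $\max_\Lambda f_a\ge-r$ for every $a\in S$. The set $\Lambda_0$ is admissible. By compactness, so is the intersection of a chain of admissible sets. Zorn's lemma gives a minimal admissible set $\Lambda$.

The function $g(a)=\max_\Lambda f_a$ is convex and $1$-Lipschitz on $W$, and $g\geq-r$ on $S$. Choose a maximizer $\ell_a\in\Lambda$ for each $a$. Applying (S) to the inequality $f_a((\ell+\ell_a)/2)\le g(a)$, we obtain
$$f_a(\ell)\le g(a)-2r\mu\|\ell-\ell_a\|^q\qquad\text{for all }\ell\in\Lambda.\tag{3.2}$$

*Step 2: almost active points generate $\Lambda$.* Let $S_0=\{a\in S:g(a)\le-r+2\delta\}$. Let $\Gamma$ be the weak* closed convex hull of $\{\ell_a:a\in S_0\}$. If $S_0=\emptyset$, let $\Gamma$ be any singleton in $\Lambda$. Put
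$$t=\frac{2\delta}{1+2\delta},\qquad \Lambda'=(1-t)\Lambda+t\Gamma\subset\Lambda .$$
If $a\in S_0$, then $\ell_a\in\Lambda'$. If $a\in S\setminus S_0$ and $\ell\in\Gamma$, concavity gives
$$f_a((1-t)\ell_a+t\ell)\ge(1-t)(-r+2\delta)+t(-1-r)=-r .$$
Thus $\Lambda'$ is admissible, and $\Lambda'=\Lambda$ by minimality. Comparing support functions, we get
$$\max_{\ell\in\Gamma}\ell(a)=\max_{\ell\in\Lambda}\ell(a)\ge g(a)\ge-r\qquad\text{for all }a\in S.\tag{3.3}$$
If $S_0=\emptyset$, this gives (3.1) with one functional. So assume $S_0\neq\emptyset$.

*Step 3: separated maximizers give a hollow family.* Let $a_1,\dots,a_N\in S_0$ satisfy $\|\ell_{a_i}-\ell_{a_j}\|>r$ for $i\ne j$. For $\ell\in\Lambda$ and $i\neq j$, (3.2) yields
$$
\begin{aligned}
f_{(a_i+a_j)/2}(\ell)&\le-r+2\delta-r\mu\big(\|\ell-\ell_{a_i}\|^q+\|\ell-\ell_{a_j}\|^q\big)\\
&\le-r+2\delta-2r\mu(r/2)^q=-r-2\delta .
\end{aligned}
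$$
By convexity, $g\le-r-2\delta$ on $\Delta$. Since $g$ is $1$-Lipschitz, $\operatorname{dist}(\Delta,S)\ge2\delta$.

If $\|x\|\le1<\|k\|$, then $\|x-k/\|k\|\|\le2\|x-k\|$. Hence $\operatorname{dist}(\Delta,K)\ge\delta$. The family is therefore $\delta$-hollow, and $N\le m$.

*Step 4: conclusion.* Take such a family with $N$ as large as possible. Every $\ell_a$ with $a\in S_0$ is then within $r$ of some $\ell_{a_i}$. By (3.3), $\max_i\ell_{a_i}\ge-2r=-\eta$ on $S$. Homogeneity gives (3.1). □

**Remark 3.2.** Step 1 combines two known devices. A minimal multiplier set is a dual analogue of a maximal $S$-free convex set [2], and the strongly convex term in $f_a$ is the smoothing used by Nesterov [11]. The case of index $1$ is related to the theory of approximately convex sets [6]. The point of Theorem 3.1 is that one change of scale works for all values of the index.

We now estimate the index for problems with integer variables and a smooth nonconvex term. We use Doignon's theorem [7]: a finite family of convex sets in $\mathbb R^n$ has a common point in $\mathbb Z^n$ if every subfamily with at most $2^n$ members has one.

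**Theorem 3.2.** *Let $n\ge0$ and $\beta,\rho>0$. Suppose that:*

(i) *$E=\{x\in E_0:Lx\in\mathbb Z^n\}$, where $E_0$ is convex and $L:X\to\mathbb R^n$ is linear;*

(ii) *$(F,G)(x)=H(x)+h(Tx)$ on $E$, where $H:E_0\to2^W$ has a convex $P$-epigraph, $T$ is a linear map from $X$ into a normed space $V$, and $h:V\to W$ has a $\beta$-Lipschitz Fréchet derivative;*

(iii) *$\|T(x-x_0)\|\le\rho\|s-s_0\|$ for all $x\in E$ and $s\in(F,G)(x)+P$.*

*If $T(E)$ is covered by $J$ sets of diameter at most $\tau=\delta/(2\beta\rho)$, then the image cone satisfies $\kappa_\delta(K)\le2^nJ$.*

*Proof.* Suppose that a $\delta$-hollow family has more than $2^nJ$ members. Move each member by less than $\delta/2$ to a point
$$a_j=t_j(s_j-s_0)\in\mathbb B,\qquad t_j>0,\quad x_j\in E,\quad s_j\in(F,G)(x_j)+P.$$
Pass to $N>2^n$ members for which the points $\xi_j=Tx_j$ lie in one covering set. For this family, $\operatorname{dist}(\Delta,K)>\delta/2$.

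Any $N-1$ of the sets $\operatorname{conv}\{Lx_j:j\ne i\}$ share a lattice point. By Doignon's theorem, all of them contain some $\zeta\in\mathbb Z^n$. Let $\Sigma$ be the compact convex set of probability vectors $\theta\in\mathbb R^N$ with $\sum_j\theta_jt_j(Lx_j-\zeta)=0$. For every $i$, it contains a vector with $\theta_i=0$.

We claim that $\Sigma$ meets $\Pi=\operatorname{conv}\{(e_i+e_j)/2:i<j\}$. Otherwise some affine function is negative on $\Pi$ and positive on $\Sigma$. It is then negative at all unit vectors except possibly one, say $e_i$. This contradicts the existence of $\theta\in\Sigma$ with $\theta_i=0$.

Take $\theta\in\Sigma\cap\Pi$, and put
$$a=\sum_j\theta_ja_j\in\Delta,\qquad t=\sum_j\theta_jt_j,\qquad\lambda_j=\theta_jt_j/t,\qquad\bar x=\sum_j\lambda_jx_j .$$
Then $L\bar x=\zeta$, so $\bar x\in E$. By (ii) and Taylor's formula at $T\bar x$,
$$
\begin{aligned}
\operatorname{dist}(a,K)&\le t\Big\|\sum_j\lambda_jh(\xi_j)-h(T\bar x)\Big\|
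\le\frac{\beta t}2\sum_{j,k}\lambda_j\lambda_k\|\xi_j-\xi_k\|^2\\
&\le\beta\tau\sum_j\theta_jt_j\|\xi_j-Tx_0\|.
\end{aligned}
$$
By (iii), the last expression is at most $\beta\tau\rho=\delta/2$. This is a contradiction. □

**Remark 3.3.** Under these hypotheses the index is finite at every scale if $T(E)$ is totally bounded. If $T(E)$ lies in a ball of radius $R$ in $\mathbb R^k$, then
$$\kappa_\delta(K)\le2^n(1+8\beta\rho R/\delta)^k,$$
whatever the dimensions of $X$, $Y$ and $Z$.

## 4. Optimality conditions of problem (SP)

In this section $K$ is the image cone of (SP). We first identify the regularity that a Kuhn–Tucker rule requires.

**Definition 4.1.** A Benson proper efficient solution $(x_0,y_0)$ is *regular* (at $z_0$) if
$$(-c,0)\notin K\qquad\text{for all }c\in C\setminus\{0\}.\tag{4.1}$$

**Lemma 4.1.** *A Benson proper efficient solution is regular if $Z=\{0\}$, or if one of the following conditions holds.*

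(i) *There is $(\hat y,\hat z)\in Y\times(-\operatorname{int}D)$ with $K+(\hat y,\hat z)\subset K$. For convex $K$, this follows from the Slater condition $G(E)\cap(z_0-\operatorname{int}D)\ne\emptyset$.*

(ii) *There is $\rho>0$ with $\operatorname{dist}(y,F(U)+C)\le\rho\operatorname{dist}(z-z_0,-D)$ for all $(y,z)\in(F,G)(E)$.*

*Proof.* Put $K_U=\operatorname{clcone}(F(U)+C-y_0)$. It suffices to show that $(y,0)\in K$ implies $y\in K_U$. This is clear if $Z=\{0\}$. Every point of $K$ is the limit of a sequence
$$t_n(y_n+c_n-y_0,\ z_n+d_n-z_0),$$
where $t_n>0$, $(y_n,z_n)\in(F,G)(x_n)$ and $(c_n,d_n)\in P$.

Under (i), take such a sequence for $(y+t\hat y,t\hat z)\in K$, where $t>0$. Eventually $z_n+d_n-z_0\in-D$, so $x_n\in U$. Hence $y+t\hat y\in K_U$, and we let $t\downarrow0$.

Under (ii), take such a sequence for $(y,0)$. Then $t_n\operatorname{dist}(z_n-z_0,-D)\to0$, so $t_n\operatorname{dist}(y_n,F(U)+C)\to0$. Hence $y\in K_U$. □

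**Example 4.1.** Let $X=Y=Z=E=\mathbb R$, $C=D=\mathbb R_+$, $F(x)=\{x\}$, $G(x)=\{x^2\}$ and $p=d=0$. Then $U=\{0\}$ and $Q(x)=[x,\infty)\times[0,\infty)$. All hypotheses of [17, Thm. 4.2] hold. However, $(x,0)\in\Theta_w$ for every real $x$, so no multiplier has $\phi>0$. Thus that theorem fails without a regularity assumption.

For a bounded base $B$ of $C$, define the *margin* $\varepsilon$ and the set $\mathcal M$ of normalized multipliers by
$$\varepsilon=\operatorname{dist}((-B)\times\{0\},K),$$
$$\mathcal M=\{(\phi,\psi)\in(C^+\times D^+)\cap\mathbb B^*:\ \phi\ge\varepsilon/4\text{ on }B\}.$$
We have $\varepsilon\le1$. If $\varepsilon>0$, then $\mathcal M\subset C^{+i}\times D^+$. The following is our main result.

**Theorem 4.1.** *Suppose that:*

(i) *$(x_0,y_0)$ is a regular Benson proper efficient solution of* (SP);

(ii) *the norm of $Y\times Z$ satisfies* (S);

(iii) *$C$ has a compact base $B$, or $C$ has a weakly compact base $B$ and $\kappa_\delta(K)<\infty$ for all $\delta>0$.*

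*Then $\varepsilon>0$, and there is a multiplier set $\Lambda\subset\mathcal M$ with both of the following properties.*

(a) *The exact rule holds:*
$$\min_{(y,z)\in\Theta}\ \max_{(\phi,\psi)\in\Lambda}\{\phi(y)+\psi(z)\}=0.\tag{4.2}$$
*If $\operatorname{int}P\neq\emptyset$, it also holds with $\Theta_w$ in place of $\Theta$.*

(b) *For every $\eta\in(0,\varepsilon/4]$ such that $m=\kappa_{\mu(\eta/16)^{q+1}}(K)$ is finite, there are $\ell_1,\dots,\ell_m\in\mathcal M$ with*
$$\Lambda\subset\operatorname{conv}\{\ell_1,\dots,\ell_m\}+\eta\mathbb B^*.\tag{4.3}$$

*For a Hilbert norm, the scale in* (b) *is $2^{-14}\eta^3$.*

*Proof.* *Step 1: the margin is positive.* If $B$ is compact, this follows from (4.1). In the other case, suppose that $\varepsilon=0$. By weak compactness, there are $b\in B$ and a net $(a_\alpha)$ in $K\cap2\mathbb B$ converging weakly to $\bar a=(-b,0)$. By (4.1), $\tau=\operatorname{dist}(\bar a,K)\in(0,1]$.

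Lemma 2.2(i) and Theorem 3.1, with $\eta=\tau/3$, give finitely many $\ell_i$ such that $\ell_i(\bar a)\le-\tau$ for all $i$ and $\max_i\ell_i(a_\alpha)\ge-2\tau/3$ for all $\alpha$. Passing to the limit gives a contradiction.

*Step 2: successive reduction.* By Lemma 2.2, the multiplier set
$$\Lambda_0=\{(\phi,\psi)\in P^+\cap\tfrac12\mathbb B^*:\ \phi\ge\varepsilon/2\text{ on }B\}$$
covers $K$. For $k\ge1$ put
$$\eta_k=2^{-k-2}\varepsilon,\qquad m_k=\kappa_{\mu(\eta_k/4)^{q+1}}(K).$$
We construct multiplier sets $\Lambda_k\subset P^+$ that cover $K$ and satisfy
$$\Lambda_k\subset\Lambda_{k-1}+\eta_k\mathbb B^*.\tag{4.4}$$
Since $\sum_k\eta_k=\varepsilon/4$, each set so constructed lies in $\mathcal M$, and hence in $\mathbb B^*$.

Suppose that $\Lambda_{k-1}$ is given. If $m_k<\infty$, Theorem 3.1 provides $m_k$ elements of $\Lambda_{k-1}$ satisfying (3.1) with error $\eta_k$. Let $\Gamma_k$ be their convex hull. If $m_k=\infty$, let $\Gamma_k=\Lambda_{k-1}$.

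In both cases $\Gamma_k+\eta_k\mathbb B^*$ covers $K$. Since $K+P\subset K$, Lemma 2.2(ii) shows that
$$\Lambda_k=(\Gamma_k+\eta_k\mathbb B^*)\cap P^+$$
also covers $K$. It satisfies (4.4).

*Step 3: passage to the limit.* Put
$$V_k=\Gamma_k+2\eta_k\mathbb B^*,\qquad\Lambda=\mathcal M\cap\bigcap_{k\ge1}V_k .$$
By (4.4) and $\sum_{j\ge k}\eta_j=2\eta_k$, we have $\Lambda_j\subset V_k$ whenever $j\ge k$. Hence, for each $a\in K$, the weak* compact sets
$$\{\ell\in\mathcal M\cap V_1\cap\dots\cap V_j:\ \ell(a)\ge0\},\qquad j\geq1,$$
are nonempty and decreasing. Their intersection is nonempty. Thus $\Lambda$ is a multiplier set covering $K$.

Since $0\in\Theta\subset K$, we obtain (4.2). Moreover $Q(0)\subset K\ne W$. If $\operatorname{int}P\neq\emptyset$, Lemma 2.1 therefore gives $0\in\Theta_w\subset\Theta$. This proves (a).

Given $\eta$ as in (b), choose $k\geq1$ with $2\eta_k\le\eta<4\eta_k$. Then $m_k\le m$ and $\Lambda\subset V_k\subset\Gamma_k+\eta\mathbb B^*$. This is (4.3), with repetitions among the $\ell_i$ if necessary. □

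**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, the following hold.*

(i) *If $\kappa_\delta(K)<\infty$ for all $\delta>0$, then $\Lambda$ is norm compact.*

(ii) *If $\kappa_\delta(K)\le m$ for all $\delta>0$, then (4.2) holds for the convex hull of $m$ elements of $\mathcal M$.*

(iii) *If $K$ is convex, then (4.2) holds with one multiplier $(\phi,\psi)\in C^{+i}\times D^+$. In this case* (S) *is not needed.*

*Proof.* (i) The set $\Lambda$ is norm closed, and it is totally bounded by (4.3).

(ii) The $m$-tuples in (4.3) satisfy (3.1). Take a weak* cluster point in $\mathcal M^m$ as $\eta\downarrow0$.

(iii) A closed convex set has positive distance from a disjoint weakly compact convex set, so $\varepsilon>0$. Apply Lemma 2.2(ii) to $\Lambda_0$ with $K_0=K$. □

**Remark 4.1.** Corollary 4.1(iii) is the classical convex case. It contains [17, Thm. 4.2] once the necessary condition (4.1) is added. The domination hypothesis of that theorem is then automatic, by Lemma 2.1. In [17] the cone $C$ has both an interior point and a compact base, which forces $\dim Y<\infty$. No such restriction is made here.

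The existence of some set satisfying (4.2) is a sublinear separation statement, in the spirit of [8–10]. The new assertion is that one exact multiplier set satisfies (4.3) at all scales. For regular solutions of the problems of Remark 3.3 in Hilbert spaces, with $n$ integer variables and $k$ nonconvex variables, the number of vertices in (4.3) is $O(2^n\eta^{-3k})$. The implied constant depends only on $k$ and $\beta\rho R$.

The next example shows that compact sets cannot be replaced by finite ones in Corollary 4.1(i), and that compactness can fail when the index is infinite.

**Example 4.2.** Let $Y=\mathbb R$, $C=\mathbb R_+$, $X=Z=E=\ell^2$ and $D=\ell^2_+$, with the Hilbert norm on $W$. Let $\alpha=(\alpha_j)$ be a bounded positive sequence, acting by coordinatewise multiplication. Put
$$F(x)=\{-\|\alpha x^+\|\},\qquad G(x)=\{x\},\qquad p=0,$$
where $x^+$ is the positive part of $x$. Then $K=\{(y,z):y\ge-\|\alpha z^+\|\}$, and $(0,0)$ is a regular Benson proper efficient solution.

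The midpoint of $(y,z),(y',z')\in K$ is within $\|\alpha(z-z')\|/2$ of $K$. If $\alpha_j\to0$, multiplication by $\alpha$ is a compact operator, so every $\kappa_\delta(K)$ is finite.

Now let $\Lambda\subset C^{+i}\times D^+$ be any multiplier set covering $K$. By compactness, $\phi\ge\theta$ on $\Lambda$ for some $\theta>0$. Fix $j$. For every $t\ge0$, the point
$$\Big(-\alpha_j,\ e_j-t\sum_{i\ne j}2^{-i}e_i\Big)$$
lies in $K$. The elements of $\Lambda$ that are nonnegative at this point form nonempty weak* compact sets, decreasing in $t$. A common element has the form $(\phi,\gamma_je_j)$ with $\gamma_j\ge\theta\alpha_j$.

Thus no finite family of multipliers satisfies the exact rule. A norm compact multiplier set satisfying it exists if and only if $\alpha_j\to0$, and this holds if and only if all $\kappa_\delta(K)$ are finite.

We turn to sufficiency.

**Theorem 4.2.** *Let $\Lambda\subset C^{+i}\times D^+$ be a multiplier set satisfying (4.2). Then (4.1) holds. If moreover $\psi(z_0)=0$ for all $(\phi,\psi)\in\Lambda$, then $(x_0,y_0)$ is a regular Benson proper efficient solution of* (SP).

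*If $\operatorname{int}P\ne\emptyset$ and $D''_{wcr}(F,G)(p,d)(0)\neq\emptyset$, it suffices to assume (4.2) with $\Theta_w$ in place of $\Theta$.*

*Proof.* In the last case $Q(0)\ne W$, so $\Theta\subset\Theta_w+P$ by Lemma 2.1. Thus in both cases $\Lambda$ covers $K$.

The function $\sigma(y)=\max_{(\phi,\psi)\in\Lambda}\phi(y)$ is continuous and sublinear. It is negative on $-C\setminus\{0\}$, because the maximum is attained. This gives (4.1).

Let $x\in U$, $y\in F(x)+C$ and $z\in G(x)\cap(-D)$. Some $(\phi,\psi)\in\Lambda$ satisfies
$$\phi(y-y_0)\ge-\psi(z-z_0)=-\psi(z)\ge0.$$
Hence $\sigma\ge0$ on $\operatorname{clcone}(F(U)+C-y_0)$, and this cone meets $-C$ only at $0$. □

**Remark 4.2.** For $z_0=0$ the condition $\psi(z_0)=0$ is automatic. So, under hypotheses (ii) and (iii) of Theorem 4.1, our rule characterizes the solutions that are Benson proper efficient and regular at $z_0=0$.

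Finally, the lower bound of Theorem 3.1 is realized, up to a change of scale, by enlarging the ordering cone.

**Theorem 4.3.** *Let $Z=\{0\}$, let $C$ have a compact base $B$, and let $(x_0,y_0)$ be a Benson proper efficient solution with margin $\varepsilon$. Let $N$ be an integer with $2\le N\le\kappa_\delta(K)$. Then there is a closed convex pointed cone $C'\supset C$, with a compact base $B'\subset\mathbb B$, such that:*

(i) *$(x_0,y_0)$ is Benson proper efficient for $C'$, with margin at least $\varepsilon\delta/3$;*

(ii) *if $0\le\eta<\theta$, and $\phi_1,\dots,\phi_m\in Y^*$ satisfy (3.1) and are at least $\theta$ on $B'$, then $m\ge N$.*

*In particular, for the cone $C'$, any multiplier set satisfying (4.2) needs at least $N$ vertices in (4.3) when $\eta<\varepsilon\delta/12$.*

*Proof.* Take a $\delta$-hollow family $a_1,\dots,a_N$, with its set $\Delta$. Since $0\in K$, we have $\delta\le1$. Put $B'=\operatorname{conv}(B\cup(-\Delta))$.

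A point of $-B'$ has the form $a=-(1-t)b+th$ with $b\in B$, $h\in\Delta$ and $t\in[0,1]$. Since $K+C\subset K$, we have $\operatorname{dist}(a,K)\ge t\delta$. Since $\|a+b\|\le2t$, we also have $\operatorname{dist}(a,K)\ge\varepsilon-2t$. Distinguishing $t\ge\varepsilon/3$ from $t<\varepsilon/3$ gives
$$\operatorname{dist}(-B',K)\ge\varepsilon\delta/3>0 .$$
Thus $0\notin B'$, and $C'=\operatorname{cone}B'$ is closed, convex and pointed.

The image cone for $C'$ contains $K$ and lies in $\operatorname{cl}(K+C')$. Because $B'+C'=[1,\infty)B'$, its distance from $-B'$ is also at least $\varepsilon\delta/3$. This proves (i).

If $m<N$ in (ii), some $\phi_k$ is at least $-\eta$ at two of the points $a_i$. It is then at least $-\eta$ at their midpoint. But this midpoint lies in $-B'$, where $\phi_k\le-\theta<-\eta$. This proves (ii). The last assertion follows by taking $\theta=\varepsilon\delta/12$. □

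## 5. Concluding remarks

We have replaced the convexity hypothesis in the second-order multiplier rule of [17] by an index that is defined for every problem. For regular Benson proper efficient solutions, under the assumptions of Theorem 4.1 on the norm and the base, this index controls one exact multiplier set at all small scales. Convex problems give one multiplier, and problems whose index is finite at every scale give a norm compact set of multipliers.

In Hilbert spaces, the upper and lower bounds of Theorem 3.1 involve scales of order $\eta^3$ and $\eta$, respectively. We do not know whether the exponent $3$ can be lowered with a constant independent of the number of multipliers.
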